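# ON STABLE SINGULARITIES AND THE LACK OF SMOOTH APPROXIMATE SOLUTIONS FOR SOME ISAACS EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every dimension $N\ge5$ we construct a uniformly elliptic Isaacs operator with constant coefficients which has singularities that no small perturbation of the data removes. Given $3/7<\alpha<1$ and $7N/4<p\le\infty$, measure right-hand sides in $L^p$ and boundary values in the sup norm. The operator can be chosen so that the viscosity solution of the Dirichlet problem in a ball is not $C^{1,\alpha}$ for a nonempty open set of data, and so that the data having $C^2$ solutions are nowhere dense. Hence, for an open dense set of data, no sequence of smooth functions has a residual tending to zero. The proof shows that the five-dimensional singular solutions of Nadirashvili and Vlăduţ of degree $\gamma\in(10/7,2)$ are stable for a suitably designed equation.

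**Mathematics Subject Classification.** 35J60, 35B65, 35D40, 49N70, 65N15.

*Keywords and phrases.* Isaacs equation, viscosity solution, smooth approximate solution, stable singularity, Cartan cubic.

## 1. Introduction

Value functions of stochastic control problems and of zero-sum stochastic differential games are characterized as viscosity solutions of Bellman and Isaacs equations. We refer to Fleming and Souganidis [12] for games, and to [7, 10] for viscosity solutions. Monotone schemes converge to these functions under very general conditions (Barles and Souganidis [6]). Estimating the error is harder, because the truncation error is only defined on smooth functions.

Barles and Jakobsen [4] describe the most direct way around this difficulty: find smooth functions which nearly solve the equation, and insert them in the scheme. They observe that no such construction was known for Bellman equations with variable coefficients. They work instead with Krylov's smooth subsolutions [16, 17], which rely on convexity and give one of the two bounds. Later error estimates also avoid the construction, through switching systems in [5] and through regularity outside small sets in Caffarelli and Souganidis [9].

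Here we ask whether smooth approximate solutions exist at all. Consider
$$G(D^2v)=f\ \text{ in } B_1\subset\mathbb R^N,\qquad v=g\ \text{ on }\partial B_1. \tag{1}$$
Are there $v_n\in C^2(\bar B_1)$ such that $G(D^2v_n)\to f$ and $v_n|_{\partial B_1}\to g$ uniformly? No bound on the derivatives of $v_n$ is requested. The question also matters for methods which minimize a residual over smooth trial functions; see [24] for a recent one.

Without ellipticity there is an elementary obstruction. The function $e^{-|x|}$ is the bounded viscosity solution of
$$v+|v'|=2e^{-|x|}\quad\text{in }\mathbb R.$$
A smooth function uniformly close to it has a maximum near $0$, where its residual is close to $-1$. Uniform ellipticity excludes such kinks. If in addition $G$ is convex or concave, the Evans–Krylov theorem gives a positive answer (see [7]). Under a Cordes condition one can work with strong solutions (see [23]).

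The real question concerns general uniformly elliptic operators. Their solutions need not be classical, by the examples of Nadirashvili and Vlăduţ [20, 21] and of Nadirashvili, Tkachev and Vlăduţ [19]. However, these are individual, highly symmetric solutions, and they leave open the possibility that a small change of the data restores smoothness. Partial regularity theorems [3, 13, 22] do not decide this either. The regularizations of Caffarelli and Silvestre [8] and of Krylov [18] modify the operator, and do not provide a uniformly small residual in the original equation.

We show that the answer is negative in every dimension $N\ge5$. For a suitable Isaacs operator, smooth approximate solutions fail to exist for an open dense set of data, even if the residual is only measured in $L^p$ with a given $p>7N/4$. The reason is a singularity which persists under all small perturbations of the data. To our knowledge, no such singularity was known for a uniformly elliptic equation $G(D^2v)=f$.

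The singular function is the one of [21], namely $u=|x|^{\gamma-3}P(x)$, where $P$ is Cartan's cubic in $\mathbb R^5$. The idea of building an operator around the Hessians of a given function is taken from [20]. Our contribution is to prescribe also the *linearization* of the operator. We choose it so that its only homogeneous solutions of degree between $0$ and $\gamma$ come from affine functions, translations of $u$ and multiples of $u$. This is achieved, for $\gamma>10/7$, by making the diffusion across the cone $\{u=0\}$ very weak. Nonlinear stability then follows from an iteration of the kind used by Allard and Almgren [2] for minimal cones and by Savin [22] for flat solutions.

Let us point out the limits of the result. The operator is built for the purpose, and we do not claim that it is rotation invariant or has finitely many controls. We prove nothing for $N=3,4$ or for $L^2$ residuals. Error bounds obtained by other means, such as [9], are of course not affected.

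Section 2 contains the main result and a stability theorem under an assumption on the linearized equation. In Section 3 we verify this assumption for the Cartan cubic, and in Section 4 we deduce the main result. Three technical lemmas are proved in the appendix.

## 2. The main result

We write $\mathcal S^N$ for the symmetric $N\times N$ matrices, $A:M=\operatorname{tr}(AM)$, $|\cdot|_0$ for the sup norm and $\|\cdot\|_p$ for the norm of $L^p(B_1)$. For small $\lambda>0$ let
$$\mathcal P_\lambda(M)=\max\{A:M\ ;\ A\ge\lambda I,\ \operatorname{tr}A=1\}.$$
We call $G:\mathcal S^N\to\mathbb R$ *admissible* if, for some $\lambda>0$,
$$G(tM)=tG(M)\quad(t\ge0),\qquad G(M)-G(M')\le\mathcal P_\lambda(M-M').$$
Such an operator is uniformly elliptic and satisfies $G(M+tI)=G(M)+t$ for $t\in\mathbb R$. It is an Isaacs operator, since $G(M)=\min_{M'}\max_A\{A:M+G(M')-A:M'\}$.

Differential inequalities are understood in the viscosity sense, with continuous functions and right-hand sides. We use the following standard facts [7, 10].

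**(V1)** If $G(D^2v)\ge f_1$ and $G(D^2w)\le f_2$, then $\mathcal P_\lambda(D^2(v-w))\ge f_1-f_2$.

**(V2)** (Alexandrov–Bakelman–Pucci) If $\mathcal P_\lambda(D^2w)\ge-f$ in a ball $B\subset B_1$, then $\max_{\bar B}w\le\max_{\partial B}w+C\|f\|_N$.

**(V3)** (Krylov–Safonov) If $\mathcal P_\lambda(D^2(\pm w))\ge-f$, then $w$ satisfies interior Hölder estimates in terms of $|w|_0+\|f\|_N$.

Problem (1) has a unique viscosity solution for each $(f,g)$ in $\mathcal D=C(\bar B_1)\times C(\partial B_1)$.

**Theorem 2.1** (Main result). *Let $N\ge5$, $3/7<\alpha<1$ and $7N/4<p\le\infty$. Give $\mathcal D$ the norm $\|f\|_p+|g|_0$. There is an admissible operator $G$ with the following properties.*

*(i) For all $(f,g)$ in a nonempty open subset of $\mathcal D$, the solution of (1) does not belong to $C^{1,\alpha}_{\rm loc}(B_1)$.*

*(ii) For all $(f,g)$ in an open dense subset of $\mathcal D$,*
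$$\inf_{v\in C^2(\bar B_1)}\Big\{\|G(D^2v)-f\|_p+\max_{\partial B_1}|v-g|\Big\}>0.$$

*(iii) There are $f\in C_c^\infty(\mathbb R^N)$ and $\delta>0$ such that $|v-G(D^2v)-f|_0\ge\delta$ for every bounded $v\in C^2(\mathbb R^N)$.*

This will follow from a stability theorem for a pair $(F,u)$ satisfying three assumptions.

**(A1)** $F:\mathcal S^5\to\mathbb R$ is admissible.

**(A2)** $u\in C^\infty(\mathbb R^5\setminus\{0\})$ is homogeneous of degree $\gamma\in(1,2)$, takes both signs, and solves $F(D^2u)=0$ away from $0$. The operator $F$ is smooth near $\{D^2u(x);\,x\ne0\}$.

The linearized operator $L\phi=DF(D^2u):D^2\phi$ has smooth coefficients, homogeneous of degree $0$. It annihilates
$$\mathcal K=\operatorname{span}\{1,\ x_1,\dots,x_5,\ \partial_1u,\dots,\partial_5u,\ u\}.$$

**(A3)** (Rigidity) $L|x|^{-1/2}\le0$. Moreover, every solution of $L\phi=0$ in $\mathbb R^5\setminus\{0\}$ of the form
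$$\phi=|x|^d\sum_{j=0}^J(\log|x|)^j\,g_j(x/|x|),\qquad g_j\in C^\infty(\mathbb S^4), \tag{2}$$
with $-\frac12\le\operatorname{Re}d\le\gamma$ belongs to the complexification of $\mathcal K$.

For $N\ge5$ write $x=(x',x'')\in\mathbb R^5\times\mathbb R^{N-5}$ and set
$$F_N(D^2v)=\frac{F(D^2_{x'}v)+\Delta_{x''}v}{N-4},\qquad U(x)=u(x').$$
Then $F_N$ is admissible. When $N>5$ the singular set of $U$ may tilt. The tilt is described by a $5\times(N-5)$ matrix $E$, which is absent when $N=5$. The next two lemmas assume (A1)–(A3) and are proved in the appendix.

**Lemma 2.2.** *For small $E$ there is a nonzero viscosity solution $U_E$ of $F_N(D^2U_E)=0$ in $\mathbb R^N$, homogeneous of a degree $\gamma_E$ depending smoothly on $E$, with $U_0=U$. As $E\to0$, $U_E\to U$ in $C^2_{\rm loc}(\{x'\ne0\})$. The map $(t,\xi,E)\mapsto tU_E(\cdot-\xi)$ is $C^1$ with values in $C(\bar B_2)$, and its differential at $(1,0,0)$ is*
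$$(t,\xi,E)\longmapsto tu(x')+(Ex''-\xi')\cdot Du(x').$$

**Lemma 2.3.** *There are $\mu_0\in(\gamma,2)$ and $K>0$ with the following property. Let $w\in C(B_1)$, $|w|\le1$, be a smooth solution of $Lw+\Delta_{x''}w=0$ in $B_1\cap\{x'\ne0\}$. Then there are an affine function $l$ and $(t,\xi,E)$ such that $\sup_{B_1}|l|+|t|+|\xi|+|E|\le K$ and*
$$|w(x)-l(x)-tu(x')-(Ex''-\xi')\cdot Du(x')|\le K|x|^{\mu_0}\quad\text{in }B_{1/4}.$$

**Theorem 2.4** (Stability of the singularity). *Assume (A1)–(A3), and let $N\ge5$ and $N/(2-\gamma)<p\le\infty$. There are $\bar\delta,\iota,C>0$ such that the following holds for $0<\delta\le\bar\delta$. Let $v,f\in C(B_1)$ satisfy*
$$-f\le F_N(D^2v)\le f\ \text{ in }B_1,\qquad |v-U|_0\le\delta,\qquad\|f\|_p\le\delta.$$
*Then there are an affine function $l$ and $(T,X,E)$ with $|T-1|+|X|+|E|\le C\delta$ such that*
$$|v(x)-l(x)-TU_E(x-X)|\le C\delta\,|x-X|^{\gamma_E+\iota}\quad\text{for }|x-X|\le\tfrac12. \tag{3}$$
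*In particular, if $\alpha>\gamma-1$ and $\delta$ is small enough, $v$ is not $C^{1,\alpha}$ in any neighbourhood of $X$.*

*Proof.* Fix $\mu$ with $\gamma<\mu<\min(\mu_0,2-N/p)$ and put $\iota=(\mu-\gamma)/2$. We only consider $E$ so small that $1<\gamma_E\le\gamma+\iota$. Fix $\rho\le1/8$ such that
$$K(2\rho)^{\mu_0}\le\rho^\mu/4,\qquad 2\rho^{2-N/p}\le\rho^\mu.$$

**1.** We claim that there is $\eta>0$ with the following property. Suppose that $|E|\le\eta$, $0<\delta\le\eta$, and
$$-f\le F_N(D^2v)\le f,\qquad|v-U_E|_0\le\delta,\qquad\|f\|_p\le\eta\delta. \tag{4}$$
Then there are an affine $l$ and $(t,\xi,\tilde E)$ such that
$$\sup_{B_1}|l|+|t-1|+|\xi|+|\tilde E-E|\le K\delta,\qquad |v-l-tU_{\tilde E}(\cdot-\xi)|\le\tfrac12\rho^\mu\delta\ \text{ in }B_{2\rho}. \tag{5}$$
If not, there are counterexamples $(v_j,f_j,E_j,\delta_j)$ with $\eta=1/j$. Put $w_j=(v_j-U_{E_j})/\delta_j$. By (V1) and (V3), a subsequence converges locally uniformly in the whole of $B_1$ to some $w$ with $|w|\le1$.

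**2.** We identify the equation for $w$. Let $\phi$ be smooth, let $w-\phi$ have a strict local maximum at $\bar x$ with $\bar x'\ne0$, and suppose that $(L+\Delta_{x''})\phi(\bar x)<0$. By (A2) and Lemma 2.2, for large $j$ we have $F_N(D^2U_{E_j}+\delta_jD^2\phi)\le0$ in a fixed small ball around $\bar x$. In this ball
$$\mathcal P_\lambda(D^2(w_j-\phi))\ge-f_j/\delta_j.$$
Since $\|f_j\|_N/\delta_j\to0$, (V2) contradicts the strictness of the maximum. Minima are treated in the same way. Thus $Lw+\Delta_{x''}w=0$ in $\{x'\ne0\}$, and $w$ is smooth there by linear theory.

**3.** Let $(l,t,\xi,E)$ be given by Lemma 2.3 for $w$. By the $C^1$ property in Lemma 2.2,
$$\big|v_j-\delta_jl-(1+\delta_jt)U_{E_j+\delta_jE}(\cdot-\delta_j\xi)\big|\le\delta_j\big(K(2\rho)^{\mu_0}+o(1)\big)\quad\text{in }B_{2\rho}.$$
So (5) holds for large $j$. This contradiction proves the claim.

**4.** We now iterate, starting from $v_0=v$, $f_0=f$, $E_0=0$, with $\delta_n=\rho^{n\iota}\delta/\eta$. Suppose (4) holds at rank $n$, and let $(l_n,t_n,\xi_n,E_{n+1})$ be given by (5). If $\bar\delta$ is small, then $t_n\ge1/2$, $|\xi_n|\le\rho$ and $|E_{n+1}|\le K\sum_j\delta_j\le\eta$. With $\gamma_{n+1}=\gamma_{E_{n+1}}$, define
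$$v_{n+1}(y)=\frac{(v_n-l_n)(\xi_n+\rho y)}{t_n\rho^{\gamma_{n+1}}},\qquad f_{n+1}(y)=\frac{\rho^2f_n(\xi_n+\rho y)}{t_n\rho^{\gamma_{n+1}}}.$$
The differential inequalities are preserved because $F_N$ is homogeneous. Moreover
$$|v_{n+1}-U_{E_{n+1}}|_0\le\rho^{\mu-\gamma_{n+1}}\delta_n\le\delta_{n+1},\qquad\|f_{n+1}\|_p\le2\rho^{2-N/p-\gamma_{n+1}}\eta\delta_n\le\eta\delta_{n+1}.$$
Hence (4) holds at every rank.

**5.** Undoing the scalings gives
$$v(x)=\bar l_n(x)+A_nv_n\big(\rho^{-n}(x-X_n)\big)\quad\text{in }B_{\rho^n}(X_n),$$
where $X_0=0$, $A_0=1$, $\bar l_0=0$ and
$$X_{n+1}=X_n+\rho^n\xi_n,\qquad A_{n+1}=A_nt_n\rho^{\gamma_{n+1}},\qquad\bar l_{n+1}=\bar l_n+A_nl_n\big(\rho^{-n}(\cdot-X_n)\big).$$
Summing geometric series, we find limits $E$, $X$, $T$ with
$$|E_n-E|+\rho^{-n}|X_n-X|+|A_n\rho^{-n\gamma_E}-T|\le C\delta_n.$$
For $j\ge n$ we have $|\bar l_{j+1}-\bar l_j|\le CA_j\delta_j\rho^{n-j}$ in $B_{\rho^n}(X_n)$. Since $\gamma_E>1$, the $\bar l_n$ converge to an affine $l$, and $|l-\bar l_n|\le CA_n\delta_n$ in this ball. Using Lemma 2.2 once more,
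$$|v-l-TU_E(\cdot-X)|\le C\rho^{n\gamma_E}\delta_n\quad\text{in }B_{\rho^n}(X_n)\supset\bar B_{\rho^n/2}(X).$$
This is (3).

**6.** For small $\delta$ we have $\gamma_E<1+\alpha$. By (3), $l$ is the tangent plane of $v$ at $X$, and $\sup_{B_r(X)}|v-l|\ge cr^{\gamma_E}$ for some $c>0$ and all small $r$. This excludes $C^{1,\alpha}$ regularity. □

## 3. Application 1: The Cartan cubic

Identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices, with $|x|^2=\operatorname{tr}x^2$. The group $SO(3)$ acts by $R\cdot x=RxR^T$. Let
$$P(x)=3\sqrt6\,\det x,\qquad u(x)=|x|^{\gamma-3}P(x).$$

**Theorem 3.1.** *For every $\gamma\in(10/7,2)$ there is an operator $F$ such that $(F,u)$ satisfies (A1)–(A3).*

We first construct the linearized operator, then study its homogeneous solutions, and build $F$ last. Throughout, $\gamma\in(10/7,2)$, $\beta=\gamma-1$ and $\kappa=3-\gamma$.

Every point of $\mathbb S^4$ has the form $R\cdot\Lambda(\theta)$ with $0\le\theta\le\pi/3$, where
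$$\Lambda(\theta)=\sqrt{2/3}\,\operatorname{diag}(c_0,c_1,c_2),\qquad c_k=\cos\theta_k,\qquad\theta_k=\theta+2k\pi/3.$$
At this point $P=\cos3\theta=4c_k^3-3c_k$. We put $S=\sin3\theta$ and note that
$$\sum c_k=0,\qquad\sum c_k^2=\tfrac32,\qquad\sum c_k^3=\tfrac34P. \tag{6}$$

At $\Lambda(\theta)$ we use the orthonormal frame $e_r=\Lambda$, $e_\theta=\Lambda'$, $e_0,e_1,e_2$. Here $e_k$ is the unit off-diagonal matrix whose $k$-th row and column vanish. The group $D$ of the four diagonal rotations fixes $e_r$ and $e_\theta$, and acts on the $e_k$ by three distinct nontrivial characters.

Let $Z_k$ be the left-invariant vector field on $SO(3)$ which generates the rotations about the $k$-th axis. These rotations move $\Lambda(\theta)$ at angular speed $2$ on a circle of radius $|\sin\theta_k|$ tangent to $e_k$. Differentiating a function $\phi$ twice along this circle gives, at $r=|x|=1$,
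$$D^2\phi(e_k,e_k)=\partial_r\phi+\cot\theta_k\,\partial_\theta\phi+\frac{Z_k^2\phi}{4\sin^2\theta_k}. \tag{7}$$

By $D$-invariance, $D^2u(\Lambda(\theta))$ is block diagonal. Since $u=r^\gamma\cos3\theta$, its block on $(e_r,e_\theta)$ and its eigenvalue on $e_k$ are
$$H=\begin{pmatrix}\gamma\beta P&-3\beta S\\-3\beta S&(\gamma-9)P\end{pmatrix},\qquad h_k=\gamma P-3S\cot\theta_k=-\kappa P-6c_k. \tag{8}$$

The next lemma is essentially contained in [21]. A short independent proof is given in the appendix.

**Lemma 3.2.** *For $x,y\neq0$, the matrix $D^2u(x)$ is indefinite, and $D^2u(x)\ge D^2u(y)$ implies $x=y$. The map $x\mapsto D^2u(x)$ is an immersion.*

### The coefficients

We look for an $SO(3)$-equivariant matrix field $a$, homogeneous of degree $0$, which in the above frame is
$$a=\operatorname{diag}\big(\tfrac b2,\ b,\ a_0,\ a_1,\ a_2\big),\qquad a_k=\tfrac13+q_1Pc_k-q_2\big(c_k^2-\tfrac12\big). \tag{9}$$
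Here $b=b(P)>0$ is to be chosen, and
$$q_1=\tfrac{2\kappa}9\big(1+(4+\tfrac\beta2)b\big),\qquad q_2=\tfrac23\big(\kappa+(11-3\gamma+\tfrac\beta2(2-\gamma))b\big).$$
By (6), $\sum a_k=1$.

For $b=0$ one finds
$$a_k=\frac\beta6+\frac\kappa{18}(4c_k^2-3)^2>0. \tag{10}$$
When $|P|=1$, exactly one index $k$ has $|c_k|=1$, and for this index
$$a_k=\tfrac13+q_1-\tfrac12q_2=\tfrac19\big(\gamma-(9-\gamma-\tfrac12\beta\gamma)b\big).$$
This equals $b$ when $b=b_*:=\gamma/(18-\gamma-\frac12\beta\gamma)$. It lies in $[b_*,\gamma/9]$ when $0\le b\le b_*$, and the other two coefficients are then equal to $(1-a_k)/2>0$.

By continuity, there are $c_*>0$ and $P_1\in(0,1)$ with the following property for all small $\eta>0$. If $b$ is a smooth function on $[-1,1]$ such that
$$\eta\le b\le b_*,\qquad b=\eta\ \text{ on }[-P_1,P_1],\qquad b=b_*\ \text{ near }\pm1, \tag{11}$$
then $a_k\ge c_*$ everywhere. We take such a function $b$. The number $\eta$ is fixed in Proposition 3.4.

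**Proposition 3.3.** *The field $a$ is smooth and positive definite on $\mathbb R^5\setminus\{0\}$, and $a:D^2u=0$, $a:D^2\partial_iu=0$ there.*

*Proof.* Positivity has just been checked. For smoothness we use two smooth fields on the sphere. The first is the vector $\mathbf n=Se_\theta$, which is $-\frac13$ times the tangential gradient of $P$. The second is the matrix $\Gamma=-D^2P/6$. By (8) with $\gamma=3$, $\Gamma$ has the eigenvalue $c_k$ on $e_k$ and the block $\left(\begin{smallmatrix}-P&S\\S&P\end{smallmatrix}\right)$ on $(e_r,e_\theta)$. Therefore
$$\begin{aligned}a={}&\big(\tfrac13+\tfrac{q_2}2\big)I+q_1P\Gamma-q_2\Gamma^2+\big(\tfrac b2-\tfrac13+\tfrac{q_2}2+q_1P^2\big)x\otimes x\\&-q_1P(x\otimes\mathbf n+\mathbf n\otimes x)+\frac{b-\frac13+\frac{q_2}2-q_1P^2}{1-P^2}\,\mathbf n\otimes\mathbf n.\end{aligned}$$
Where $b=b_*$ the last quotient equals $q_1$. So $a$ is smooth.

From (6), (8) and (9),
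$$\sum a_kh_k=\big(-\kappa-9q_1+\tfrac92q_2\big)P=\big(9-\gamma-\tfrac12\beta\gamma\big)bP.$$
This gives $a:D^2u=0$.

The vector field $(a:D^2\partial_iu)_i$ is equivariant. At $\Lambda(\theta)$ it is thus fixed by $D$, and so lies in the span of $e_r,e_\theta$. Its radial component is $(\gamma-2)\,a:D^2u=0$. For the other component, differentiating $r^\gamma\cos3\theta$ in the plane gives
$$D^3u(e_\theta,e_r,e_r)=3\beta(2-\gamma)S,\qquad D^3u(e_\theta,e_\theta,e_\theta)=3(11-3\gamma)S.$$
Differentiating (6) in $\theta$ gives
$$\sum a_kh_k'=3S\big(\kappa-\tfrac32q_2\big)=-3bS\big(11-3\gamma+\tfrac\beta2(2-\gamma)\big). \tag{12}$$
The $e_\theta$ component is $\frac b2D^3u(e_\theta,e_r,e_r)+bD^3u(e_\theta,e_\theta,e_\theta)+\sum a_kh_k'$, which vanishes. □

### The homogeneous solutions

**Proposition 3.4.** *If $\eta$ in (11) is small enough, the operator $a:D^2$ has the properties required in (A3).*

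*Proof.* **1.** *A symmetric form.* For $g\in C^\infty(\mathbb S^4)$, (7) gives $a:D^2(r^dg)=r^{d-2}(\mathcal Lg+V_dg)$, where
$$\mathcal Lg=b\,g_{\theta\theta}+\Big(\sum a_k\cot\theta_k\Big)g_\theta+\sum\omega_kZ_k^2g,\qquad\omega_k=\frac{a_k}{4\sin^2\theta_k},$$
$$V_d=\big(1+\tfrac b2\big)d+\tfrac b2d^2.$$
Since $V_{-1/2}<0$, the first requirement in (A3) holds.

Let $m>0$ solve $(bm)'=m\sum a_k\cot\theta_k$ on $(0,\pi/3)$. At each endpoint, the coefficient $a_k$ of the singular cotangent equals $b$. Hence $m$ is comparable to $S$. All integrals below are taken with respect to $m(\theta)\,d\theta\,dR$. Integration by parts produces no boundary terms, so $\mathcal L$ is symmetric, with quadratic form
$$-\int\bar g\,\mathcal Lg=\mathcal E(g):=\int b|g_\theta|^2+\sum\omega_k|Z_kg|^2=\int a\nabla g\cdot\nabla\bar g.$$
Put $\mathcal J_1(g)=\int(1+\frac b2)|g|^2$, $\mathcal J_2(g)=\int\frac b2|g|^2$, and
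$$Q=\mathcal E-\gamma\mathcal J_1-\gamma^2\mathcal J_2.$$

**2.** *Modes.* Call $g$ a mode of exponent $d$ if $\mathcal Lg+V_dg=0$. If $g\neq0$, then $d^2\mathcal J_2(g)+d\mathcal J_1(g)=\mathcal E(g)\ge0$. Hence $d$ is real, and $d\ge0$ or $d<-1$. We may therefore work with real functions and $0\le d\le\gamma$.

No logarithm occurs in (2). Indeed, if $J\ge1$ and $g_J\ne0$, then $g_J$ is a mode and
$$(\mathcal L+V_d)g_{J-1}+J(\partial_dV_d)g_J=0.$$
Pairing with $g_J$ gives $(\mathcal J_1+2d\mathcal J_2)(g_J)=0$, which is impossible.

Next let $g_i$ be modes with distinct exponents $d_i\in[0,\gamma]$. By symmetry, $(\mathcal J_1+(d_i+d_j)\mathcal J_2)(g_i,g_j)=0$ for $i\ne j$. As in the theory of overdamped pencils [11], expanding $Q$ yields
$$Q\Big(\sum g_i\Big)=-\mathcal J_2\Big(\sum(\gamma-d_i)g_i\Big)-\sum(\gamma-d_i)(\mathcal J_1+2d_i\mathcal J_2)(g_i)\le0. \tag{13}$$
Equality forces $g_i=0$ whenever $d_i<\gamma$.

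**3.** *Decomposition.* The operator $\mathcal L+V_d$ commutes with $SO(3)$. So it suffices to study a mode $g$ of exponent $d\in[0,\gamma]$ in the isotypic component of the representation of dimension $2n+1$. Then $\sum Z_k^2g=-n(n+1)g$.

For fixed $\theta$, the function $R\mapsto g(R\cdot\Lambda(\theta))$ is a sum of matrix coefficients $\langle R\cdot y,z\rangle$ with $y$ fixed by $D$. By the character formula, the $D$-fixed vectors form a space of dimension $(2n+1+3(-1)^n)/4$. For $n=0,1,2,3$ this dimension is $1,0,2,1$. In particular $n=1$ does not occur.

**4.** *The cases $n=0$ and $n=2$.* The set $\{P=0\}\cap\mathbb S^4$ is the single orbit $\theta=\pi/6$. On it $x=R\cdot e_r$ and $Du=-3R\cdot e_\theta$. For $n=2$, the vectors $e_r,e_\theta$ span the $D$-fixed space. We can therefore subtract from $g$ a combination of the modes $1$, $x_i$, $\partial_iu$ so that the difference $\tilde g$ vanishes on this orbit.

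Since $P$ vanishes simply there, $\tilde g=Ph$ with $h$ smooth. The function $P=u|_{\mathbb S^4}$ is a mode of exponent $\gamma$. Testing its equation with $Ph^2$ gives
$$Q(\tilde g)=\int P^2\,a\nabla h\cdot\nabla h\ge0.$$
Comparing with (13), we see that the components of $\tilde g$ of exponent less than $\gamma$ vanish and that $h$ is constant. Thus $r^dg\in\mathcal K$.

In the remaining cases we prove that $Q(g)>0$ if $g\neq0$, which by (13) forces $g=0$. We use Picone's inequality
$$\int b\,g_\theta^2\ge-\int\frac{\mathcal L\psi}\psi\,g^2\qquad\text{for }\psi=\psi(\theta)>0. \tag{14}$$
It follows by integration by parts from $\psi'(g^2/\psi)_\theta\le g_\theta^2$.

**5.** *The case $n=3$.* The $D$-fixed vector is the product of the three coordinates of $\mathbb R^3$, so $Z_k^2g=-4g$ for each $k$. Finiteness of $\mathcal E(g)$ then forces $g$ to vanish at $\theta=0$ and $\theta=\pi/3$. Hence $g/S$ is bounded, and (14) applies with $\psi=S$.

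By (8), $h_k'=-3\gamma S-9P\cot\theta_k+3S/\sin^2\theta_k$. So (12) reads
$$3P\sum a_k\cot\theta_k-4S\sum\omega_k=S\Big(-\gamma+b\big(11-3\gamma+\tfrac\beta2(2-\gamma)\big)\Big).$$
Adding $(V_\gamma-9b)S$ to both sides gives
$$\mathcal LS+V_\gamma S-4S\sum\omega_k=-\beta bS.$$
Therefore $Q(g)\ge\int\beta b\,g^2>0$.

**6.** *The case $n\ge4$.* Put $\omega=\min_k\omega_k$, so that $\omega\ge c_*/4$. Since $n(n+1)\ge20$,
$$\int\sum\omega_k|Z_kg|^2\ge\int20\,\omega g^2.$$
Take $\psi=(P^2+\tau^2)^{1/2}$ in (14), with $\tau>0$. From $\mathcal LP=-V_\gamma P$ we obtain $Q(g)\ge\int(20\omega-W)g^2$, where
$$W=\frac{\mathcal L\psi+V_\gamma\psi}\psi=\frac{V_\gamma\tau^2}{P^2+\tau^2}+\frac{9bS^2\tau^2}{(P^2+\tau^2)^2}.$$

It remains to arrange that $W<20\omega$. When $P=0$, the $c_k^2$ are $\frac34,\frac34,0$. If moreover $b=0$, (10) shows that the $\omega_k$ are $\frac\beta6,\frac\beta6,\frac\beta{24}+\frac\kappa8$. As $\kappa>\beta$, this gives
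$$20\omega=\tfrac{10}3(\gamma-1)>\gamma.$$
The last inequality is exactly the condition $\gamma>10/7$. By continuity there are $P_0\in(0,P_1)$ and $c>0$ such that $20\omega\ge\gamma+c$ on $\{|P|\le P_0\}$ for all small $\eta$.

Note that $V_\gamma\le\gamma+3b\le5$. On $\{|P|\ge P_0\}$ we thus have $W\le14\tau^2/P_0^4$. We fix $\tau$, independently of $\eta$, so that this is less than $5c_*\le20\omega$. On $\{|P|\le P_0\}$ we have $b=\eta$, so
$$W\le\gamma+3\eta+9\eta/\tau^2<\gamma+c$$
for small $\eta$. □

### The operator

*Proof of Theorem 3.1.* **1.** Let $\hat a=a/\operatorname{tr}a$ and $\Sigma=\{D^2u(x);\,x\ne0\}$, and write $M^\circ$ for the traceless part of $M$. By Lemma 3.2, the map $x\mapsto D^2u(x)^\circ$ is injective and never zero. It is also an immersion: if $\partial_eD^2u(x)=tI$, then $t=0$ by Proposition 3.3, and so $e=0$. This map is homogeneous of degree $\gamma-2\ne0$, so its image $\Sigma^\circ$ is the cone over a compact embedded manifold.

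For small $\lambda$ let
$$\mathcal N_\lambda=\{M;\ \operatorname{dist}(M^\circ,\Sigma^\circ)\le\lambda|M^\circ|\}.$$
If $M\in\mathcal N_\lambda$ and $M^\circ\ne0$, the point of $\Sigma^\circ$ nearest to $M^\circ$ is $D^2u(x(M))^\circ$, with $x(M)$ smooth. Define
$$F_0(M)=\hat a(x(M)):M,\qquad F_0(tI)=t.$$
Then $F_0$ is continuous, positively homogeneous and zero on $\Sigma$, and $F_0(M+tI)=F_0(M)+t$. Proposition 3.3 implies $\partial_i\hat a:D^2u=0$, so
$$DF_0(D^2u(x))=\hat a(x). \tag{15}$$

**2.** Let $\mathcal Z_\lambda=\{M\in\mathcal N_\lambda;\ F_0(M)=0\}$. We claim that, for small $\lambda$,
$$\mathcal P_\lambda(M-M')\ge0\quad\text{for all }M,M'\in\mathcal Z_\lambda. \tag{16}$$
Otherwise there are $\lambda_j\to0$ and pairs $M_j,M_j'$ violating (16), normalized by $|M_j|+|M_j'|=1$. A subsequence converges to $M,M'\in\Sigma\cup\{0\}$ with $M\le M'$. By Lemma 3.2, $M=M'\in\Sigma$.

The mean value theorem and (15) now give
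$$0=F_0(M_j)-F_0(M_j')=A_j:(M_j-M_j'),$$
where $\operatorname{tr}A_j=1$ and $A_j$ tends to a positive definite matrix. For large $j$ this contradicts $\mathcal P_{\lambda_j}(M_j-M_j')<0$.

**3.** Fix such a $\lambda$ and set
$$F(M)=\inf_{M'\in\mathcal Z_\lambda}\mathcal P_\lambda(M-M').$$
By (16), $F=0$ on $\mathcal Z_\lambda$. Since $\mathcal P_\lambda$ is sublinear and $\mathcal Z_\lambda$ is a cone, $F$ is finite and admissible. For $M\in\mathcal N_\lambda$ we have $M-F_0(M)I\in\mathcal Z_\lambda$, so $F=F_0$ on $\mathcal N_\lambda$. This proves (A1) and (A2). By (15), $L=\hat a:D^2$, and (A3) is Proposition 3.4. □

## 4. Application 2: Smooth approximate solutions

*Proof of Theorem 2.1.* Choose $\gamma$ such that
$$10/7<\gamma<\min(1+\alpha,\ 2-N/p).$$
Take $F$ from Theorem 3.1 and put $G=F_N$.

**1.** By (V1) and (V2), the solution of (1) depends continuously, in the sup norm, on $(f,g)\in\mathcal D$. So Theorem 2.4 applies to all data near $(0,U|_{\partial B_1})$. This proves (i).

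**2.** We localize the singular solution. Let $\zeta\in C_c^\infty(B_2)$ be nonnegative and equal to $1$ on $B_1$, and put $\tilde U=\zeta U$. For $x'\ne0$ let $h=G(D^2\tilde U)$. Since $G(\zeta D^2U)=0$, we have $|h|\le C(|U|+|DU|)$. Hence $h$, extended by zero on $\{x'=0\}$, is continuous. It is supported in $B_2$ and vanishes on $B_1$.

Moreover $G(D^2\tilde U)=h$ in $\mathbb R^N$ in the viscosity sense. Indeed, consider a point of $\{x'=0\}$. If $\zeta>0$ there, no $C^2$ function touches $\tilde U$ from either side. If $\zeta=0$ there, $\tilde U$ has a vanishing second-order expansion.

**3.** We prove (iii). Put $f_0=\tilde U-h$ and choose $f\in C_c^\infty(\mathbb R^N)$ with $|f-f_0|_0\le\delta$. Suppose that a bounded $C^2$ function $v$ satisfies $|v-G(D^2v)-f|_0<\delta$. The comparison principle gives $|v-\tilde U|_0\le2\delta$. In $B_1$ we have $f_0=\tilde U=U$, so $|G(D^2v)|\le4\delta$ there. For small $\delta$, Theorem 2.4 contradicts $v\in C^2$.

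**4.** For (ii), let $\mathcal R\subset\mathcal D$ be the set of data having a solution in $C^2(\bar B_1)$. The infimum in (ii) is the distance from $(f,g)$ to $\mathcal R$. So it suffices to approximate each element of $\mathcal R$ by data outside $\bar{\mathcal R}$.

Let $v\in C^2(\bar B_1)$, and set
$$t_0=G(D^2v(0)),\qquad q(x)=v(0)+Dv(0)\cdot x+\tfrac12t_0|x|^2.$$
For small $r$, let $\chi_r$ be a logarithmic cut-off with values in $[0,1]$, equal to $1$ on $B_{r^2}$ and to $0$ outside $B_r$, such that
$$|x||D\chi_r|+|x|^2|D^2\chi_r|\le C/|\log r|.$$
Put $v_r=(1-\chi_r)v+\chi_rq$. Admissibility gives
$$G(D^2v_r)=(1-\chi_r)G(D^2v)+\chi_rt_0+O(1/|\log r|),$$
which tends uniformly to $G(D^2v)$ as $r\to0$.

**5.** With $s=r^2/2$ and $\varepsilon>0$, set $\tilde v=v_r+\varepsilon s^2\tilde U(\cdot/s)$. Since $D^2v_r=t_0I$ on $B_{2s}$, the function $\tilde v$ solves (1) with data
$$\tilde f=G(D^2v_r)+\varepsilon h(\cdot/s),\qquad\tilde g=v|_{\partial B_1}.$$
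These data are arbitrarily close to those of $v$ when $r$ and $\varepsilon$ are small.

Fix $r$ and $\varepsilon$, and let $\hat v$ solve (1) with data $(f,g)$. The function $w(x)=(\hat v-q)(sx)/(\varepsilon s^2)$ satisfies
$$G(D^2w)=\varepsilon^{-1}(f-\tilde f)(sx)\quad\text{in }B_1.$$
As $(f,g)\to(\tilde f,\tilde g)$, the right-hand side tends to $0$ in $L^p$ and $w\to U$ uniformly. By Theorem 2.4, a whole neighbourhood of $(\tilde f,\tilde g)$ is disjoint from $\mathcal R$. □

**Remark 4.1.** For $p<\infty$, the infimum in (ii) is unchanged if $C^2(\bar B_1)$ is replaced by $W^{2,p}(B_1)$, by density. So for an open dense set of data this residual stays bounded away from zero on all spaces of $C^1$ finite elements, polynomials or smooth neural networks, however large. We make no claim about the convergence of its minimizers.

**Remark 4.2.** The phenomenon is not caused by a lack of smoothness of $G$. Convolving $G$ with a narrow Gaussian on $\mathcal S^N$ gives a real analytic, uniformly elliptic operator $\tilde G$ with $|\tilde G-G|\le\delta$. Solutions of $\tilde G(D^2v)=f$ satisfy $|G(D^2v)|\le|f|+\delta$ in the viscosity sense. Hence, for small $\delta$, statements (i) and (iii) hold for $\tilde G$ with the same proofs.

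**Remark 4.3.** For $N=5$ the condition on $p$ in Theorem 2.4 is sharp. The smooth functions $(1-\chi_r)u$ converge uniformly to $u$. Their residuals are supported in $\{r^2\le|x|\le r\}$ and bounded by $C|x|^{\gamma-2}/|\log r|$. They therefore tend to zero in $L^p$ for every $p\le5/(2-\gamma)$.

## A. Results needed in the proofs of Theorems 2.4 and 3.1

*Proof of Lemma 2.2.* Let $g_0=u|_{\mathbb S^4}$. Consider $g\in C^{2,1/2}(\mathbb S^4)$ with $g-g_0$ orthogonal to $g_0$ in $L^2$, and define
$$\Phi(d,g,E)=\big[F(D^2(r^dg))+EE^T:D^2(r^dg)\big]\Big|_{\mathbb S^4}\in C^{0,1/2}(\mathbb S^4).$$
By (A2), $\Phi$ is smooth near $(\gamma,g_0,0)$ and vanishes at this point. Its differential in $(d,g)$ there is
$$(\dot d,\dot g)\longmapsto L\big(r^\gamma\dot g+\dot d\,u\log r\big)\big|_{\mathbb S^4}.$$
This map is Fredholm of index zero: it is a scalar elliptic operator of order two on the sphere, with one dimension added to its domain and one removed. Since $Lu=0$, the function $L(r^\gamma\dot g+\dot d\,u\log r)$ is homogeneous. An element of the kernel thus gives a solution of the form (2). By (A3), $\dot d=0$ and $\dot g$ is a multiple of $g_0$, hence zero.

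The implicit function theorem provides $(\gamma_E,g_E)$, smooth in $E$, with $\Phi(\gamma_E,g_E,E)=0$. Its derivative at $E=0$ vanishes, because $\Phi$ is quadratic in $E$. Set
$$u_E=r^{\gamma_E}g_E,\qquad U_E(x)=u_E(x'+Ex'').$$
Then $F_N(D^2U_E)=0$ where $x'+Ex''\ne0$. At the other points no $C^2$ function touches $U_E$, since $u_E$ takes both signs and $1<\gamma_E<2$. So $U_E$ is a viscosity solution. Finally, $Du_E$ and $\partial_Eu_E$ are jointly continuous in $(x',E)$, including at $x'=0$. The remaining assertions follow by the chain rule. □

For Lemma 2.3 we need the classical asymptotics at a conical point, due to Agmon and Nirenberg [1] and Kondrat'ev [14] (see also [15]). We state the case that we use.

**Theorem A.1.** *Let $L=a_{ij}\partial_{ij}$ be elliptic in $\mathbb R^5\setminus\{0\}$, with smooth coefficients homogeneous of degree $0$. Each vertical strip of $\mathbb C$ contains only finitely many exponents $d$ for which $L\phi=0$ has a nonzero solution of the form (2). Suppose that none has real part $-\frac12$ or $\mu_0$, where $0<\mu_0<2$. If $w$ is smooth in $\{0<|x|<1/2\}$, and $w$ and $Lw$ are bounded, then*
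$$|w-\Pi w|\le C(|w|_0+|Lw|_0)|x|^{\mu_0}\quad\text{for }0<|x|\le1/4.$$
*Here $\Pi w$ depends linearly on $w$, lies in the finite-dimensional span of the solutions (2) with $-\frac12<\operatorname{Re}d<\mu_0$, and has norm at most $C(|w|_0+|Lw|_0)$.*

The references use weighted $L^2$ spaces. The pointwise form follows by cutting off $w$ and applying interior estimates on dyadic annuli.

*Proof of Lemma 2.3.* By (A3) we can choose $\mu_0\in(\gamma,2)$ so that Theorem A.1 applies with $\Pi w\in\mathcal K$. For $N=5$ this is the lemma.

Let $N>5$. By (A3), the functions $\pm w-\varepsilon|x'|^{-1/2}$ are subsolutions of $L+\Delta_{x''}$ in $\{x'\ne0\}$, and they tend to $-\infty$ as $x'\to0$. Letting $\varepsilon\to0$ gives $\mathcal P_\lambda(D^2(\pm w))\ge0$ in all of $B_1$. So (V3) applies to $w$.

The equation is linear and invariant under translations in $x''$, so the same is true of difference quotients of $w$ in $x''$. The usual iteration ([7], Section 5.3) shows that all $x''$-derivatives of $w$ are continuous solutions of the same equation. In $B_{3/4}$ they are bounded by constants independent of $w$.

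For $|x''|\le1/4$ we may therefore apply Theorem A.1 to the following functions of $x'$:
$$w(\cdot,0),\qquad\partial_{x''_j}w(\cdot,0),\qquad w(\cdot,x'')-w(\cdot,0)-x''\cdot D_{x''}w(\cdot,0).$$
The last one and its image under $L$ are $O(|x''|^2)$. We obtain
$$w(x)=k_0(x')+\sum_jx''_jk_j(x')+O(|x|^{\mu_0}),$$
with $k_0,k_j$ bounded in $\mathcal K$. The terms $x''_jx'_i$ and $x''_ju(x')$ are $O(|x|^2)$. The other terms have the required form. □

*Proof of Lemma 3.2.* **1.** We first order the eigenvalues $\lambda_1\ge\dots\ge\lambda_5$ of $D^2u$ on the sphere. Put
$$\sigma=c_2\in[-\tfrac12,\tfrac12],\qquad s=-P=3\sigma-4\sigma^3,\qquad T=9-\gamma^2.$$
From (8),
$$h_{1},h_0=\kappa s+3\sigma\pm3\sqrt3\sqrt{1-\sigma^2},\qquad h_2=-\sigma(3\beta+4\kappa\sigma^2),$$
$$\operatorname{tr}H=Ts,\qquad\det H=-(9\beta^2+\beta Ts^2)<0.$$
In particular $D^2u$ is indefinite.

The lower diagonal entry of $h_kI-H$ is $-24c_k(1-c_k^2)$, and
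$$\det(h_kI-H)=(1-c_k^2)\big((192-48\beta^2)c_k^4-9\beta^2\big).$$
For $0<\theta<\pi/3$ we have $\frac12<c_0<1$ and $-1<c_1<-\frac12$. It follows that $h_0I<H<h_1I$ and $h_0<h_2<h_1$. Thus $\lambda_1=h_1$ and $\lambda_5=h_0$, also at the endpoints by continuity.

The formulas show that $\lambda_1/|\lambda_5|$ is strictly increasing in $\sigma$, and that $\lambda_3$ has the sign of $-\sigma$. For $\sigma>0$ we have $\{\lambda_3,\lambda_4\}=\{h_2,-\nu\}$, where $-\nu$ is the negative eigenvalue of $H$.

**2.** We claim that $\Psi=\lambda_3\lambda_4/\lambda_1^2=|h_2|\nu/h_1^2$ is strictly increasing for $0<\sigma\le1/2$. Write $\mathrm e(\phi)=\sigma\,\partial_\sigma\log|\phi|$. Clearly $\mathrm e(h_2)>1$ and $0\le\mathrm e(s)\le1$.

Differentiating $\nu^2+Ts\nu=9\beta^2+\beta Ts^2$ and setting $z=s/\nu$, we get
$$\frac s\nu\frac{d\nu}{ds}=-\frac{Tz(1-2\beta z)}{2+Tz}\ge-\frac12,$$
because $Tz(1-4\beta z)\le T/(16\beta)<2$. So $\mathrm e(\nu)\ge-1/2$. Finally,
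$$4\sigma\,\partial_\sigma h_1-h_1\le\kappa(9\sigma-44\sigma^3)+(9\sigma-20\sigma^2)-\tfrac92\le3.2+1.1-4.5<0,$$
so $\mathrm e(h_1)<1/4$. Altogether $\mathrm e(\Psi)>1-\frac12-\frac12=0$.

**3.** Let $M=D^2u(x)\ge M'=D^2u(y)$, and let $\sigma,\sigma'$ be the parameters of $x/|x|$ and $y/|y|$. Then $\lambda_j(M)\ge\lambda_j(M')$ for all $j$. The ratio $\lambda_1/|\lambda_5|$ gives $\sigma\ge\sigma'$.

Suppose that $\sigma>\sigma'$. Since $u$ is odd, we may replace $(x,y)$ by $(-y,-x)$, and so assume $\sigma>0$. Then $\lambda_3(M')\le\lambda_3(M)<0$, whence $\sigma'>0$. The eigenvalue inequalities now give $\Psi(\sigma)\le\Psi(\sigma')$, contradicting step 2.

Hence $\sigma=\sigma'$. The inequalities for $\lambda_1$ and $\lambda_5$ give $|x|=|y|$. So $M$ and $M'$ have the same trace, and $M=M'$.

**4.** We may now assume $x=\Lambda(\theta)$ and $y=R\cdot x$, where the action of $R$ commutes with $M$. If $0<\theta<\pi/3$, the eigenvalues $h_0$ and $h_1$ are simple, so $R\cdot e_k=\pm e_k$ for $k=0,1$. The kernel of the $3\times3$ matrix $e_k$ is the $k$-th axis. Hence $R$ is diagonal and $y=x$.

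If $|P(x)|=1$, then $x$ spans the eigenspace of the simple eigenvalue $\gamma\beta P(x)$. So $y=\pm x$, and $P(y)=P(x)$ gives $y=x$.

**5.** Suppose that $\partial_eD^2u(x)=0$ at $x=\Lambda(\theta)$ for some $e\ne0$. Applying this matrix to $x$ gives $(\gamma-2)D^2u(x)e=0$. By step 1, $\sigma=0$ and $e$ is a multiple of $e_2$. But then $\partial_eD^2u$ is a nonzero multiple of the commutator of $D^2u$ with the generator of the rotations about axis $2$. This generator maps $e_0$ to $\pm e_1$, and $h_0\ne h_1$. So the commutator is not zero, a contradiction. □
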